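\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{framed}

\newcommand{\Cfree}{\mathcal{X}_{\mathrm{free}}}
\newcommand{\Cgoal}{\mathcal{X}_{\mathrm{goal}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Glb}{\mathcal{G}_{lb}}
\newcommand{\Tapx}{\mathcal{T}_{apx}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\xnew}{x_{\mathrm{new}}}
\newcommand{\xnst}{x_{\mathrm{nearest}}}
\newcommand{\Xnear}{X_{\mathrm{near}}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\apx}{\mathrm{apx}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}

\begin{document}

\title{A short proof that LBT-RRT is asymptotically\\
near-optimal for Euclidean path length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Salzman and Halperin
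that the cost of the solution found by LBT-RRT converges almost surely to at
most $1+\eps$ times the optimum.
The setting is the standard one: uniform samples in a bounded Euclidean free
space, straight-line steering, an open goal region, and length as the cost,
with the optimum taken over paths of positive clearance.
The original proof quotes the asymptotic optimality of RRG, where most of the
difficulty lies.
We replace that result by an extremal argument.
A vertex that minimizes a suitable potential cannot stay far from its
destination, because walking through later samples gains more than it costs to
return to an early one.
The argument uses only elementary probability.
It applies when each new vertex examines $k_{RRG}\log n$ of the $n$ vertices,
for any constant $k_{RRG}>0$.
\end{abstract}

\section{Introduction and related work}
Sampling-based motion planners are commonly judged by the cost to which their
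solutions converge.
The LBT-RRT algorithm of Salzman and Halperin~\cite{SH16} gives up a factor of
$1+\eps$ in this cost in exchange for fewer collision checks.
Their proof of this guarantee has two parts.
A deterministic argument compares LBT-RRT with the RRG algorithm of Karaman and
Frazzoli~\cite{KF11}.
The convergence of RRG, in its $k$-nearest form with $k=k_{RRG}\log n$ and, for
instance, $k_{RRG}=2e$, is then cited.
The second part is by far the longer one, and it is the one we simplify.

\subsection{Convergence proofs for sampling-based algorithms}

\textbf{Covering a path by small balls:}
Karaman and Frazzoli~\cite{KF11} cover a nearly optimal path by balls that
shrink as $n$ grows.
They show that all balls are occupied and that consecutive balls are connected.
To rule out zigzags, they use a second family of smaller balls, Poissonization,
and convergence in bounded variation.
Their $k$-nearest result is stated for $k_{RRG}>e(1+1/d)$ in dimension~$d$.
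Janson et al.~\cite{JSCP15} refine this method for FMT*; their $k$-nearest
version takes the constant to exceed $3^de(1+1/d)$.

\vspace{2mm}
\textbf{Accounting for steering:}
The vertices of RRT-like planners are not independent uniform points.
Solovey et al.~\cite{SJSFP20} note that the analysis of RRT* in~\cite{KF11}
overlooks this.
They handle the issue through the probabilistic completeness of
RRT~\cite{KSLBH19}, and then apply a covering argument with a larger connection
radius.

\vspace{2mm}
\textbf{Random geometric graphs:}
Other proofs import results on random geometric graphs~\cite{SSH18} or on
continuum percolation~\cite{SK20}.
The latter work includes RRG with a connection radius, and bounds the length of
its paths up to a constant factor.

\subsection{Contribution}
We prove the asymptotic near-optimality of LBT-RRT in the Euclidean,
uniform-sampling model of Section~\ref{sec:background}, quoting no result on
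planners or random graphs.

The idea is to use the order in which the samples arrive.
Let $r_n=(\log n/n)^{1/d}$.
Away from obstacles, a greedy walk that starts at one of the first $n$ vertices
and scans the next $O(n)$ samples advances, almost straight, by a distance of
order at least $r_n\log n$.
From its endpoint, a path of length $O(r_n)$ leads to one of the first $n$
vertices again.
The advance outweighs the detour, so no vertex is a dead end.
Every step of the walk looks at a fresh sample, which makes the probability
estimate immediate.

The argument works for every $k_{RRG}>0$; we know of no earlier proof that
does.
The deterministic part (Lemma~\ref{lem:inv}) is the argument of~\cite{SH16},
condensed and proved in full.
Observation~\ref{obs:accept} is a variant of one used
in~\cite{KSLBH19,SJSFP20}, and time-ordered chains of samples appear
in~\cite{KF11,SJSFP20}.
Greedy progress in a narrow cone is familiar from geometric
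spanners~\cite{C87}, and minimizing a cost plus a multiple of a distance is in
the spirit of Ekeland's principle~\cite{E74}.

\subsection{Outline}
Section~\ref{sec:background} fixes the model and recalls the algorithm.
Section~\ref{sec:analysis} contains the proof, and Section~\ref{sec:con} ends
with two questions.

\section{Terminology and algorithmic background}
\label{sec:background}

\subsection{Problem definition and terminology}
As in~\cite{SH16}, the model is that of~\cite{KF11} with length as the cost.
The free space $\Cfree\subset\mathbb{R}^d$ is bounded and measurable.
It contains a start $\xinit$ and an open goal region $\Cgoal$.
A path has \emph{positive clearance} if all points within some positive
distance of it are free.
Let $c^*$ be the infimum of the lengths of such paths from $\xinit$ to
$\Cgoal$, and assume that $c^*<\infty$.
This is the \emph{robust optimum}~\cite{SJSFP20}.
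It equals the optimal cost whenever that cost can be approached with positive
clearance, which is the role of the robustness hypothesis in~\cite{KF11}.

The samples $X_1,X_2,\dots$ are independent and uniform in $\Cfree$.
The procedure \texttt{steer}$(x,y)$ goes straight from $x$ toward $y$ for a
distance of $\min\{\eta,|x-y|\}$, where $\eta\in(0,\infty]$ is fixed.

We write $B(y,\rho)$ for a closed ball, and $jB$ for the ball with the same
center as $B$ and $j$ times its radius.
We choose the unit of length so that $\Cfree$ has the volume of the unit ball.
Then $\Pr[X_t\in B(x,r)]\le r^d$, with equality if the ball is free.
Logarithms are natural, and
\[
  r_t=(\log t/t)^{1/d},
\]
which decreases to $0$ for $t\ge3$.

If $N$ is a sum of independent indicators and $\mathbb{E}N=\mu$, then
$1+x\le e^x$ gives
\begin{equation}\label{eq:mgf}
  \mathbb{E}\,z^N\le e^{(z-1)\mu}\qquad(z\ge0).
\end{equation}
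For $z=0$ this reads $\Pr[N=0]\le e^{-\mu}$.

\subsection{Algorithmic background}
Fix $\eps\ge0$ and $K=k_{RRG}>0$.
LBT-RRT keeps a directed graph $\Glb$ and a tree $\Tapx$ on a common vertex
set~$V$, initially $\{\xinit\}$.
Let $\lb(x)$ and $\apx(x)$ be the distances from $\xinit$ to $x$ in these two
roadmaps.
We call $x$ \emph{violating} if $\apx(x)>(1+\eps)\lb(x)$.

Iteration $t$ finds the vertex $\xnst$ nearest to $X_t$ and sets
$\xnew=\texttt{steer}(\xnst,X_t)$.
If the segment from $\xnst$ to $\xnew$ is not free, the iteration ends.
Otherwise $\xnew$ and the edge $(\xnst,\xnew)$ enter both roadmaps.
Let $\Xnear$ consist of the $\lceil K\log|V|\rceil$ earlier vertices nearest to
$\xnew$, or of all of them if there are fewer.\footnote{Neither the rounding
nor whether $\xnew$ counts as its own neighbor affects the proof.}
Alg.~\ref{alg:edge} is run on $(x,\xnew)$ for all $x\in\Xnear$, and then on
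$(\xnew,x)$ for all $x\in\Xnear$.

\begin{algorithm}[t]
\caption{\texttt{consider\_edge}$(x_1,x_2)$, after~\cite{SH16}}
\label{alg:edge}
\begin{algorithmic}[1]
\STATE insert $(x_1,x_2)$ into $\Glb$, with no collision check
\STATE $Q\leftarrow$ the violating vertices whose $\lb$ has just dropped
\WHILE{$Q\ne\emptyset$}
  \STATE $x\leftarrow$ an element of $Q$ with least current $\lb$
  \IF{$x$ is violating}
    \STATE $p\leftarrow$ its predecessor on a shortest path in $\Glb$
    \IF{the segment from $p$ to $x$ is free}
      \STATE make $p$ the parent of $x$ in $\Tapx$
      \STATE remove $x$ from $Q$
    \ELSE
      \STATE delete $(p,x)$ from $\Glb$
    \ENDIF
  \ELSE
    \STATE remove $x$ from $Q$
  \ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $V_t$ be the vertex set after iteration $\lfloor t\rfloor$.
The cost $Y_t$ of the solution at that moment is the least value of $\apx$ on
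$V_t\cap\Cgoal$, or $\infty$ if this set is empty.

For the analysis, let $\G_t$ be the undirected graph on $V_t$ in which each
$\xnew$ is joined to every member of its set $\Xnear$ for which the connecting
segment is free.
These are edges that RRG builds from the same samples.
Put $\G=\bigcup_t\G_t$, and let $D(u,v)$ be the infimum of the lengths of the
paths from $u$ to $v$ in~$\G$.

\section{Asymptotic near-optimality}
\label{sec:analysis}
We first compare $\Tapx$ with $\G$ (Lemma~\ref{lem:inv}).
We then find edges of $\G$ that lead forward and backward in time
(Lemma~\ref{lem:edges}), and use them to cross a free ball almost straight
(Lemmas~\ref{lem:walk} and~\ref{lem:cross}).
The theorem follows by crossing finitely many balls.

Call a ball $B=B(y,\rho)$ with $\rho>0$ \emph{safe} if $7B\subseteq\Cfree$ and
$4\rho\le\eta$.
Call a vertex \emph{steered} if it differs from the sample of the iteration
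that added it.
Two observations take care of steering.

\begin{obs}\label{obs:steer}
Only finitely many vertices are steered.
\end{obs}
\begin{proof}
If $\xnew\ne X_t$, then every earlier vertex $v$ satisfies
$|\xnew-v|\ge|X_t-\xnst|-|X_t-\xnew|=\eta$.
So the steered vertices are $\eta$-separated, and $\Cfree$ is bounded.
\end{proof}

Since a sample almost surely differs from all earlier vertices, this also shows
that the vertices are almost surely distinct.
We assume so from now on.

\begin{obs}\label{obs:accept}
Once a safe ball $B$ contains a vertex, every later sample in $3B$ becomes a
vertex.
\end{obs}
\begin{proof}
Such a sample is within $4\rho\le\eta$ of its nearest vertex, and the segment
between the two lies in $7B$.
\end{proof}

\subsection{The approximation invariant}
The algorithm is designed around the following property~\cite{SH16}.
\begin{framed}
\noindent\textbf{Bounded approximation invariant:} no vertex is violating.
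\end{framed}

\begin{lem}\label{lem:inv}
Every iteration terminates, $\Tapx$ remains a tree of free segments, and $\apx$
never increases.
After iteration~$t$, $\apx(x)$ is at most $1+\eps$ times the distance from
$\xinit$ to $x$ in $\G_t$.
\end{lem}
\begin{proof}
Each edge of $\G_t$ enters $\Glb$ in both directions and, being free, is never
deleted.
So the last claim follows from the invariant, which we verify together with the
other claims.
Attaching $\xnew$ preserves the invariant, since its two costs are those of
$\xnst$ plus the same length.

Suppose that the invariant holds when Alg.~\ref{alg:edge} is called.
After line~2, $Q$ contains all violating vertices.
We check that this remains true.
Deleting an edge can only raise $\lb$, so it creates no violation.
At line~8 we have $\lb(p)<\lb(x)$.
Hence $p\notin Q$, so $p$ is not violating, and
\[
  \apx(p)+|p-x|\le(1+\eps)\lb(x)<\apx(x).
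\]
In particular, $p$ is not a descendant of $x$.
The change of parent therefore yields a tree, raises no value of $\apx$, and
ends the violation at~$x$.
Each pass of the loop removes an element of $Q$ or an edge of $\Glb$.
So the loop ends, and then $Q$ is empty.
\end{proof}

\subsection{Edges forward and backward in time}
Fix $a>0$ so small, and $\theta\in[1/2,1)$ so close to $1$, that
\begin{equation}\label{eq:const}
  (2a)^d+(1-\theta)9^d\le e^{-6/K}.
\end{equation}

\begin{lem}\label{lem:edges}
Let $B$ be safe.
Almost surely, if $B$ ever contains a vertex, then for all large $t$ with
$X_t\in2B$, the sample $X_t$ becomes a vertex and is adjacent in $\G$
\begin{enumerate}
\item[(i)] to every vertex of $V_{t-1}$ within distance $2ar_t$, and
\item[(ii)] to some vertex of $V_{\theta t}$ within distance $9r_t$.
\end{enumerate}
\end{lem}
\begin{proof}
For $s<t$, call $X_s$ a \emph{rival} of $X_t$ if $|X_s-X_t|\le2ar_t$, or if
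$s>\theta t$ and $|X_s-X_t|\le9r_t$.
Given $X_t$, the number $N$ of rivals is a sum of independent indicators.
By~\eqref{eq:const}, its mean is at most $e^{-6/K}\log t$.
Markov's inequality and~\eqref{eq:mgf} with $z=e^{6/K}$ give
\[
  \Pr\bigl[N\ge\tfrac K2\log t\bigr]\le t^{-3}\,\mathbb{E}\,z^N\le t^{-2}.
\]
Next, if $X_t\in2B$ and $t$ is large, then $B(X_t,9r_t)\subseteq3B$.
Given such an $X_t$, the expected number of samples $X_s$ in this ball with
$t/4<s\le t/2$ is at least $(t/4-1)\,9r_t^d\ge2\log t$.
So with probability at least $1-t^{-2}$ there is one; call it $x^{\circ}$.

By the Borel--Cantelli lemma, almost surely, for all large $t$ with
$X_t\in2B$, we have $N<\frac K2\log t$ and $x^{\circ}$ exists.
Suppose that $B$ ever contains a vertex.
By Observation~\ref{obs:accept}, for large $t$ both $X_t$ and $x^{\circ}$
become vertices, and $x^{\circ}\in V_{\theta t}$.
By the same observation and the strong law of large numbers, $|V_t|$ grows
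linearly, so $|\Xnear|=(K+o(1))\log t$.
By Observation~\ref{obs:steer}, for large $t$ the set $\Xnear$ thus contains a
vertex $X_s$, added at an iteration $s<t$, that is not a rival.

Every earlier vertex closer to $X_t$ than $X_s$ is in $\Xnear$ too.
Since $|X_s-X_t|>2ar_t$, this gives~(i).
If $|X_s-X_t|>9r_t$, then $x^{\circ}\in\Xnear$ gives~(ii).
Otherwise $s\le\theta t$, and $X_s$ itself gives~(ii).
For large $t$ the segments in question lie in $3B$, so they are free.
\end{proof}

\subsection{Crossing a ball}
Fix a safe ball $B=B(y,\rho)$ and $\beta\in(0,1)$.
Put $h_t=ar_t$, and choose an integer $C$ with $(\beta a)^d\log(C/2)\ge8$.

The \emph{$n$-walk} from a vertex $v\in V_n\cap B$ starts at $v$ and scans the
samples $X_{n+1},\dots,X_{Cn}$ in order.
Suppose that it is at $w$ when it scans $X_t$.
Its \emph{target} is the ball of radius $\beta h_t$ centered at distance $h_t$
from $w$ in the direction of $y$ (in a fixed direction if $w=y$).
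The walk \emph{moves} to $X_t$ if $X_t$ lies in the target, and stays at $w$
otherwise.
Every point $x$ of the target satisfies
\begin{equation}\label{eq:move}
\begin{aligned}
  |x-w|&\le(1+\beta)h_t,\\
  |x-y|&\le\bigl|\,|w-y|-h_t\bigr|+\beta h_t.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:walk}
Almost surely, for all large $n$, every $n$-walk stays in $B$ and makes more
than $\log n$ moves.
\end{lem}
\begin{proof}
Let $n\ge3$ and $2h_n\le\rho$.
By~\eqref{eq:move}, $|x-y|\le\max\{|w-y|,2h_t\}$, so all targets lie in~$B$.
Condition on $X_1,\dots,X_n$ and fix $v$.
Whatever happened earlier, the walk moves at time $t$ with probability exactly
$(\beta h_t)^d$.
So its number $N$ of moves is a sum of independent indicators, with mean
\[
  (\beta a)^d\sum_{t=n+1}^{Cn}\frac{\log t}{t}
  \ge(\beta a)^d\log n\,\log\frac C2\ge8\log n.
\]
Markov's inequality and~\eqref{eq:mgf} with $z=1/2$ give
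$\Pr[N\le\log n]\le2^{\log n}n^{-4}\le n^{-3}$.
There are at most $n+1$ choices of $v$, so the Borel--Cantelli lemma applies.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{lem:cross}
Let $B=B(y,\rho)$ be safe, $\lambda>1$ and $\delta>0$.
Almost surely, for every vertex $u\in B$ there is a vertex $v$ with
$|v-y|\le\delta$ and $D(u,v)\le\lambda|u-y|$.
\end{lem}
\begin{proof}
Take $\beta=(\lambda-1)/(\lambda+2)$, so that $\lambda(1-\beta)=1+2\beta$.
Let $C$ be as above, and choose an integer $m$ with $\theta^mC\le1$.
Fix an outcome for which the conclusions of Lemmas~\ref{lem:edges}
and~\ref{lem:walk} hold, and a vertex $u\in B$.
On the vertices of $\G$, define
\[
  \Phi(v)=D(u,v)+\lambda|v-y|.
\]
The set $S=\{v:\Phi(v)\le\lambda|u-y|\}$ contains $u$ and lies in~$B$.
It suffices to find a member of $S$ within $\delta$ of $y$, so suppose that
there is none.

Take $n$ so large that $u\in V_n$, both lemmas apply from $n$ on, no vertex
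added after iteration $n$ is steered, $h_n\le\delta$, and $9mr_n\le\rho$.
Let $v$ minimize $\Phi$ on the finite set $V_n$.
Then $v\in S$.

\emph{Forward.}
Follow the $n$-walk from $v$.
By Lemma~\ref{lem:edges}(i), a move from $w\in S$ to $X_t$ is along an edge
of~$\G$.
As $|w-y|>\delta\ge h_t$, \eqref{eq:move} gives
\[
  \Phi(X_t)-\Phi(w)\le(1+\beta)h_t-\lambda(1-\beta)h_t=-\beta h_t.
\]
So the walk stays in $S$.
It makes more than $\log n$ moves, each with $h_t\ge h_{Cn}\ge ar_n/C$.
Hence it lowers $\Phi$ by at least $(\beta a/C)\,r_n\log n$, and it ends in
$V_{Cn}\cap B$.

\emph{Backward.}
As long as the current vertex is not in $V_n$, it is a sample $X_t$ with
$t>n$, and we follow the edge of Lemma~\ref{lem:edges}(ii) into
$V_{\theta t}$.
This takes at most $m$ steps, each of length at most $9r_n$.
In particular we never leave $2B$, so the lemma applies at every step.
Each step raises $\Phi$ by at most $9(1+\lambda)r_n$.

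We arrive at a vertex $v'\in V_n$ with
\[
  \Phi(v')-\Phi(v)\le r_n\Bigl(9m(1+\lambda)-\frac{\beta a}{C}\log n\Bigr).
\]
For large $n$ the right-hand side is negative, contradicting the choice of~$v$.
\end{proof}

\subsection{The theorem}

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:background}, for every $\eps\ge0$ and every
$k_{RRG}>0$, the cost $Y_t$ of the solution of LBT-RRT almost surely converges,
and
\[
  \lim_{t\to\infty}Y_t\le(1+\eps)\,c^*.
\]
\end{thm}
\begin{proof}
By Lemma~\ref{lem:inv}, $Y_t$ is nonincreasing.
Take a path of positive clearance and finite length $L$ from $\xinit$ to
$\Cgoal$.
Choose $\rho$ so that all balls of radius $\rho$ centered on the path are safe.
Choose points $\xinit=y_0,y_1,\dots,y_M\in\Cgoal$ in order along the path, with
$|y_i-y_{i-1}|\le\rho/2$.
Let $\lambda>1$, and let $0<\delta\le\rho/2$ satisfy
$B(y_M,\delta)\subseteq\Cgoal$.

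Start with $v_0=\xinit$.
A vertex $v_{i-1}$ within $\delta$ of $y_{i-1}$ lies in $B(y_i,\rho)$.
So Lemma~\ref{lem:cross} almost surely provides a vertex $v_i$ within $\delta$
of $y_i$ such that
\[
  D(v_{i-1},v_i)\le\lambda\bigl(|y_i-y_{i-1}|+\delta\bigr).
\]
Thus $v_M\in\Cgoal$ and $D(\xinit,v_M)\le\lambda(L+M\delta)$.
Every path of $\G$ lies in some $\G_t$, so Lemma~\ref{lem:inv} yields, almost
surely,
\[
  \lim_{t\to\infty}Y_t\le(1+\eps)\,\lambda\,(L+M\delta).
\]
Now let $\delta\to0$, then $\lambda\to1$, and then $L\to c^*$, each along a
sequence.
\end{proof}

\subsection{Discussion}
A covering proof prescribes about $1/r_n$ small balls and needs all of them to
be occupied.
This makes it sensitive to the constant $k_{RRG}$.
It also needs a separate estimate for the length of the resulting path.
Here a single inequality for $\Phi$ gives both the existence of the path and
its length.
No particular target has to be hit, because the walk can wait for later
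samples.
A smaller $k_{RRG}$ or a narrower target only changes the constants $a$, $C$
and $m$, and the factor $\log n$ absorbs them.

\vspace{2mm}
\noindent\textbf{Remark.}
Apart from Lemma~\ref{lem:inv}, the argument concerns only the graph $\G$.
It therefore also shows that, in the same model, $k$-nearest RRG almost surely
has limiting cost at most $c^*$ for every $k_{RRG}>0$.
It does not apply to RRT*, whose local rewiring need not find the shortest
paths of~$\G$.

\section{Conclusion and future work}
\label{sec:con}
The near-optimality of LBT-RRT follows from one loop invariant, three
applications of~\eqref{eq:mgf}, and the choice of a minimizer.
We have not tried to obtain a useful rate of convergence, and it would be
interesting to know whether this argument can give one.
A second question is how few neighbors suffice.
Our union bounds use $k=\Omega(\log n)$, and we do not know whether every
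$k\to\infty$ would do.

\end{document}
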